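\documentclass[a4paper,11pt]{scrartcl}
\addtokomafont{disposition}{\rmfamily}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem*{assA}{Assumption (A1)}
\newtheorem*{assB}{Assumption (A2)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathsf{A}}
\renewcommand{\O}{\mathsf{O}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\overline{B}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\osc}{\operatorname{osc}}
\numberwithin{equation}{section}

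\begin{document}

\title{Order-Sensitivity and Rigidity of Scoring Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textbf{Abstract.}
A scoring function is metrically order-sensitive if its expectation ranks forecasts by their distance from the true value of a functional. Fissler and Ziegel studied this property for smooth scores, for $\ell^p$-norms and for particular functionals. We treat all functionals on convex classes of distributions and start from a weaker property, the symmetry of the expected score about its minimizer. Under a mild condition at the minimizer, a symmetric score for a $k$-dimensional functional is an exponential polynomial in the forecast and involves at most $k(k+3)/2$ expectations. This bound is sharp. We then determine all metrically order-sensitive scores without regularity assumptions, even if the norm may depend on the distribution. For $k\ge2$ they are the least squares criteria, and for $k=1$ there are three families. The underlying fixed point argument also shows that strictly consistent scores are automatically equicontinuous. On classes closed under contamination, this removes the uniform law of large numbers from the consistency theorem of Fissler and Ziegel for M-estimators.
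\end{abstract}

\section{Introduction}

Hardly any forecast issued in practice is correctly specified. To compare two forecasters is therefore to compare two mistakes, and to do so with finitely many observations. This raises two questions about the criterion in use:
\begin{enumerate}[(i)]
\item Can it be chosen such that the smaller mistake is always preferred?
\item Does the forecast that does best on the data approach the correct one?
\end{enumerate}
We study both in the framework of \citet{Gneiting2011}, with the notation of \citet{FZ}.\footnote{Numbered statements of that article are quoted from its preprint version, arXiv:1711.09628.} Its ingredients are
\begin{enumerate}[(a)]
\item a measurable \emph{observation domain} $\O$ with a class $\F$ of distributions on it;
\item an \emph{action domain} $\A\subseteq\R^k$ and a \emph{functional} $T\colon\F\to\A$;
\item a \emph{scoring function} $S\colon\A\times\O\to\R$, where each $S(x,\cdot)$ is $\F$-integrable, that is, integrable under every $F\in\F$.
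\end{enumerate}
A bar denotes expectation, as in $\bar S(x,F)=\E_F S(x,Y)$ and $\bar p(F)=\E_F\,p(Y)$.

\begin{defn}[Strict consistency]
The scoring function $S$ is \emph{strictly $\F$-consistent} for $T$ if $T(F)$ is the unique minimizer of $\bar S(\cdot,F)$ for every $F\in\F$.
\end{defn}

Question (i) goes back to \citet{Savage1971}, who singled out the squared loss among the scores for the mean by its symmetry; see \citet{BNN2010} for symmetric Bregman divergences in several variables. \citet{Friedman1983} and \citet{Nau1985} considered the question for probabilistic forecasts, and \citet{Lambert2008} proposed a componentwise version. The work closest to ours is \citet{FZ}. They call $S$ \emph{metrically order-sensitive} if $\bar S(x,F)$ is an increasing function of $\|x-T(F)\|_p$. They prove that a real-valued functional has essentially at most one such score, find these scores for ratios of expectations when $p<\infty$, and rule them out for quantiles and for expectiles other than the mean. Their tool is Osband's principle \citep{Osband1985,FZ2016}, which needs a differentiable expected score and a given identification function. Their results leave open which functionals have such a score.

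Section \ref{sec:order} answers this for convex $\F$ and for $T$ with open, connected image. We allow arbitrary norms and let the norm depend on $F$, as the Mahalanobis distance does. Whatever the norms are, metrical order-sensitivity implies that the errors $u$ and $-u$ receive the same expected score. Our main result, Theorem \ref{thm:structure}, shows that this symmetry is already rigid. Under a mild condition at the minimizer, the expected scores are exponential polynomials and span, modulo constants, a space of dimension at most $k(k+3)/2$. Theorems \ref{thm:one} and \ref{thm:multi} then list all strictly consistent, metrically order-sensitive scores. They assume no continuity, measurability in the forecast, or identifiability. The negative results for quantiles and expectiles extend to all functionals from which one of them can be recovered (Proposition \ref{prop:quantiles}). For $k\ge2$ there are further symmetric scores, of which we give examples but no complete list.

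Concerning question (ii), \citet[Theorem 2.10]{FZ} prove consistency of the M-estimator when the realized score converges uniformly on all of $\A$. This hypothesis fails even for the squared loss on $\R$. The classical alternatives of \citet{Wald1949} and \citet{Huber1967} require integrable envelopes and compactness or a condition at infinity. Such conditions are known to be unnecessary for \emph{convex} losses, since pointwise convergence of convex functions is locally uniform; see \citet[Theorem 10.8]{Rockafellar1970}, \citet{AndersenGill1982}, \citet{Haberman1989}, \citet{Niemiro1992} and \citet{Brunel2025}. In Section \ref{sec:analytic} we show that strict consistency can take the place of convexity. Theorem \ref{thm:equi} bounds the increments of a score on a compact set in terms of its values at finitely many points. If $\F$ is closed under contamination and $T(F)$ is an interior point, pointwise convergence then suffices for consistency (Theorem \ref{thm:M}), and asymptotic normality needs no assumption of pathwise smoothness or domination (Theorem \ref{thm:normal}).

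Several of our ideas have relatives elsewhere. \citet{CarusoVillani2013} show that a function on $\R^k$ is convex if all its perturbations by multiples of squared distances have unique minimizers; see also \citet{Volle2013}. Topological arguments for statements of this kind are familiar from Chebyshev sets \citep{Klee1961}. In Lemma \ref{lem:brouwer}, the squared distances are replaced by expected scores of unknown shape. The three families in Theorem \ref{thm:one} are those for which the intermediate point in Cauchy's mean value theorem is the midpoint; see \citet{BIM2016} and \citet{KissPales2018}. Finally, it is classical that functions whose translates span a finite-dimensional space are exponential polynomials \citep{AnseloneKorevaar1964}, and we use a local form of that argument.

\section{Analytic properties of expected scores}\label{sec:analytic}

\emph{Throughout the article, $\F$ is convex, $T\colon\F\to\A\subseteq\R^k$ is surjective, and $S$ is strictly $\F$-consistent for $T$.} We write $|\cdot|$ for the Euclidean norm, and $B(x,\delta)$ and $\cB(x,\delta)$ for open and closed balls in $\R^k$. By the convexity of $\F$, the set
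\[
\Cone=\{\lambda\bar S(\cdot,F)+a\colon \lambda>0,\ a\in\R,\ F\in\F\}
\]
is closed under sums and positive multiples. Each $f\in\Cone$ has a unique minimizer, which we call its \emph{center} and denote by $T(f)$. Every point of $\A$ is a center. We also use
\[
\Cone^+=\{g\colon\A\to\R \mid f+g\in\Cone\text{ for all }f\in\Cone\}.
\]
This set contains $\Cone$ and is again closed under sums and positive multiples.

\subsection{Moving the minimizer}

We work with two levels of regularity.

\begin{assA}
For all $F,G\in\F$, the function $\bar S(\cdot,F)$ is continuous, and so is $[0,1]\ni\lambda\mapsto T((1-\lambda)F+\lambda G)$.
\end{assA}

\begin{assB}
Every $f\in\Cone$ with center $t\in\interior(\A)$ is continuous at $t$, and $\inf\{f(x)\colon x\in\A,\ |x-t|\ge\eps\}>f(t)$ for all $\eps>0$.
\end{assB}

The second parts of these assumptions are known as \emph{mixture-continuity} and \emph{self-calibration}. By \citet[Proposition 2.5]{FZ}, which builds on \citet{Nau1985}, (A1) has the following consequence. For $f\in\Cone$ and $x\in\A$, there is a continuous path in $\A$ from $x$ to $T(f)$ along which $f$ does not increase. The next lemma isolates the argument of their Proposition 2.9.

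\begin{lem}\label{lem:trap}
Assume (A1). Let $f\in\Cone$, $\cB(x,\delta)\subseteq\A$ and $\mu=\min_{|w-x|=\delta}f(w)$. If $f(x')<\mu$ for some $x'\in B(x,\delta)$, then $T(f)\in B(x,\delta)$ and $f\ge\mu$ on $\A\setminus B(x,\delta)$. In particular, (A1) implies (A2).
\end{lem}

\begin{proof}
The path from $x'$ to $T(f)$ cannot meet the sphere, so $T(f)$ lies inside it. Hence the path from any point outside the ball does meet the sphere. For the last claim, take $x=x'=T(f)$ and small $\delta$.
\end{proof}

\begin{lem}\label{lem:cont}
Assume (A2) and let $h_1,\dots,h_m\in\Cone$. The map $\theta\mapsto T(\sum_i\theta_ih_i)$ on $[0,\infty)^m\setminus\{0\}$ is continuous wherever its value lies in $\interior(\A)$.
\end{lem}

\begin{proof}
We may assume $h_i\ge0$. Let $\theta^n\to\theta$, let $f_n$ and $f$ be the corresponding sums, and let $t_n$ and $t\in\interior(\A)$ be their centers. There are $\eta_n\to0$ with $f_n\ge(1-\eta_n)f$. Thus $(1-\eta_n)f(t_n)\le f_n(t_n)\le f_n(t)\to f(t)$, and (A2) gives $t_n\to t$.
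\end{proof}

The class $\F$ may be infinite-dimensional, and there is no given continuous way to select a distribution with a prescribed center. However, finitely many distributions provide an approximate selection.

\begin{lem}\label{lem:select}
Assume (A2). Let $L\subseteq\interior(\A)$ be non-empty and compact, and let $\delta>0$. There are $f_1,\dots,f_m\in\Cone$ with centers in $L$, a number $r\in(0,\delta)$, and continuous $\theta_1,\dots,\theta_m\colon L\to[0,1]$ with sum one, such that the functions $f^x=\sum_i\theta_i(x)f_i$, $x\in L$, satisfy
\begin{equation}\label{eq:gap}
f^x(w)\ge f^x(x')+1\qquad\text{for all }x',w\in\A\text{ with }|x'-x|\le r,\ |w-x|\ge\delta.
\end{equation}
In particular, $|T(f^x)-x|<\delta$. The $f_i$ can be formed from the distributions in any $\F_0\subseteq\F$ with $L\subseteq T(\F_0)$.
\end{lem}

\begin{proof}
For $t\in L$ choose $f_t\in\Cone$ with center $t$, formed from a member of $\F_0$. By (A2) we can normalize it such that $f_t(t)=0$ and $f_t\ge2$ outside $B(t,\delta/2)$, and we can find $r_t\in(0,\delta/2)$ with $f_t\le1$ on $\A\cap B(t,2r_t)$. Cover $L$ by finitely many balls $B(t_i,r_{t_i})$ and take a subordinate partition of unity $(\theta_i)$. Put $f_i=f_{t_i}$ and $r=\min_ir_{t_i}$. If $\theta_i(x)>0$ and $x',w$ are as in \eqref{eq:gap}, then $|x'-t_i|<2r_{t_i}$ and $|w-t_i|>\delta/2$. So $f_i(w)\ge2\ge f_i(x')+1$.
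\end{proof}

A set $X\subseteq L$ is an \emph{$r$-net} of $L$ if each point of $L$ has distance at most $r$ from a point of $X$.

\begin{lem}\label{lem:brouwer}
In the situation of Lemma \ref{lem:select}, let $X$ be a finite $r$-net of $L$, and let $\cB(z,\delta)\subseteq L$ and $\cB(z,2\delta)\subseteq\A$. Let $g\in\Cone^+$ and suppose that
\begin{enumerate}[(i)]
\item $\max_Xg-\inf_\A g<1$, or
\item (A1) holds and $\max_Xg-\min_{\cB(z,2\delta)}g<1$.
\end{enumerate}
Then $T(f^x+g)=z$ for some $x\in\cB(z,\delta)$.
\end{lem}

\begin{proof}
Let $x\in\cB(z,\delta)$ and choose $x'\in X$ with $|x'-x|\le r$. By \eqref{eq:gap}, the inequality $(f^x+g)(w)>(f^x+g)(x')$ holds for $|w-x|\ge\delta$ in case (i), and for $|w-x|=\delta$ in case (ii). Using Lemma \ref{lem:trap} in the second case, we get $T(f^x+g)\in B(x,\delta)\subseteq\interior(\A)$. Since $f^x+g=\sum_i\theta_i(x)(f_i+g)$, Lemma \ref{lem:cont} shows that
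\[
x\mapsto z+x-T(f^x+g)
\]
is a continuous map of $\cB(z,\delta)$ into itself. By Brouwer's theorem it has a fixed point.
\end{proof}

\subsection{Equicontinuity}

For a finite set $X$, let $\osc_X(g)=\max_Xg-\min_Xg$. Under (A1) every $g\in\Cone^+$ is continuous. The next theorem makes this uniform over the whole cone.

\begin{thm}\label{thm:equi}
Assume (A1). Let $K$ be a non-empty compact subset of an open set $U\subseteq\interior(\A)$, and let $\F_0\subseteq\F$ satisfy $U\subseteq T(\F_0)$. There are a finite set $X\subseteq U$, a constant $c>0$, and $f_1,\dots,f_m\in\Cone$ formed from members of $\F_0$, such that the following holds for every $g\in\Cone^+$.
\begin{enumerate}[(i)]
\item For all $z\in K$ and $\lambda>c\osc_X(g)$, there is a convex combination $f$ of $f_1,\dots,f_m$ such that $g+\lambda f$ is minimal at $z$.
\item For all $z,w\in K$,
\[
|g(z)-g(w)|\le c\osc_X(g)\,\omega(z,w),\qquad\text{where }\omega(z,w)=\max_i|f_i(z)-f_i(w)|.
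\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $K_j$ be the set of points at distance at most $j\delta$ from $K$, where $\delta>0$ is so small that $K_4\subseteq U$. Apply Lemma \ref{lem:select} with $L=K_3$, and let $b=1+\max_{K_4\times K_4}\omega$. Choose a finite $r$-net $X$ of $K_3$ that contains a point $z_0\in K$. As the $f_i$ are continuous, we can enlarge $X$ such that for each $w\in K_2$ there is $z\in X\cap K_2$ with $\omega(z,w)\le1/(2b)$.

Let $g\in\Cone^+$ and $D_j=\max_Xg-\min_{K_j}g\ge0$. Let $j\in\{0,2\}$, $z\in K_j$ and $\lambda>D_{j+2}$. Lemma \ref{lem:brouwer}(ii), applied to $g/\lambda$, yields an $x$ such that $g+\lambda f^x$ is minimal at $z$. Hence $g(z)-g(w)\le\lambda(f^x(w)-f^x(z))\le\lambda\omega(z,w)$ for all $w\in\A$. Letting $\lambda\downarrow D_{j+2}$, we obtain
\begin{equation}\label{eq:onesided}
g(z)-g(w)\le D_{j+2}\,\omega(z,w),\qquad z\in K_j,\ w\in\A.
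\end{equation}
We use \eqref{eq:onesided} twice. First let $j=0$, $z=z_0$, and let $w$ minimize $g$ on $K_4$. Then let $j=2$, let $w$ minimize $g$ on $K_2$, and let $z\in X\cap K_2$ satisfy $\omega(z,w)\le1/(2b)$. This gives
\[
D_4\le\osc_X(g)+bD_2,\qquad D_2\le\osc_X(g)+\frac{D_4}{2b}.
\]
Therefore $D_2\le D_4\le c\osc_X(g)$ with $c=2(1+b)$. Both claims now follow from the case $j=0$ above.
\end{proof}

\subsection{M-estimation}

\begin{defn}[Contamination]
The class $\F$ is \emph{closed under contamination} if $(1-\lambda)F+\lambda\delta_y\in\F$ for all $F\in\F$, $y\in\O$ and $\lambda\in[0,1)$.
\end{defn}

This holds if $\F$ contains all point masses, but it does not require empirical distributions to belong to $\F$. It implies $S(\cdot,y)\in\Cone^+$ for all $y$. Consequently, every realized score
\[
\hat S_n(x)=\frac1n\sum_{i=1}^nS(x,Y_i)
\]
lies in $\Cone^+$.

\begin{thm}\label{thm:M}
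Assume (A1), let $\F$ be closed under contamination, and let $F\in\F$ with $t=T(F)\in\interior(\A)$. Let $Y_1,Y_2,\dots$ be random elements of $\O$ such that $\hat S_n(x)\to\bar S(x,F)$ in probability for each fixed $x\in\A$. Then:
\begin{enumerate}[(i)]
\item $\sup_{x\in K}|\hat S_n(x)-\bar S(x,F)|\to0$ in probability for every compact $K\subseteq\interior(\A)$.
\item With probability tending to one, $\hat S_n$ attains its infimum over $\A$. Any estimators with $\hat S_n(\hat x_n)\le\hat S_n(t)+o_\P(1)$ converge to $t$ in probability.
\end{enumerate}
The analogous statement holds for almost sure convergence. In particular, the M-estimator is strongly consistent for every stationary ergodic sequence with marginal distribution $F$.
\end{thm}

\begin{proof}
Let $f=\bar S(\cdot,F)$, and take $X$, $c$ and $\omega$ from Theorem \ref{thm:equi}. Given $\eta>0$, choose a finite $Z\subseteq K$ such that each $w\in K$ has some $z\in Z$ with $\omega(z,w)\le\eta$. Then
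\[
\sup_K|\hat S_n-f|\le\max_Z|\hat S_n-f|+c\eta\big(\osc_X(\hat S_n)+\osc_X(f)\big).
\]
The right-hand side converges to $2c\eta\osc_X(f)$, which proves (i).

For (ii), let $\cB(t,\eps)\subseteq\interior(\A)$ and $2\eta=\min_{|w-t|=\eps}f(w)-f(t)>0$. By (i), the event
\[
\min_{|w-t|=\eps}\hat S_n(w)\ge\hat S_n(t)+\eta
\]
has probability tending to one. In the almost sure version it occurs for all large $n$, almost surely. On this event, apply Lemma \ref{lem:trap} to $\hat S_n+\gamma f\in\Cone$ and let $\gamma\downarrow0$. This gives $\hat S_n\ge\hat S_n(t)+\eta$ on $\A\setminus B(t,\eps)$. So the continuous function $\hat S_n$ attains its infimum, and every $x$ with $\hat S_n(x)<\hat S_n(t)+\eta$ lies in $B(t,\eps)$. The last claim follows from the ergodic theorem.
\end{proof}

\begin{exmp}
\begin{enumerate}[(i)]
\item The strictly increasing distribution functions on $\R$ with finite mean form a convex class that is closed under contamination. On it, the pair (Value at Risk, Expected Shortfall) is mixture-continuous with an open half-plane as its image. Theorem \ref{thm:M} thus covers every strictly consistent score for this pair that has continuous expected scores.
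\item The contamination hypothesis, which \citet[Theorem 2.10]{FZ} do not need, cannot be dropped here. Let $\F$ consist of the products $G\otimes\mathcal N(0,1)$ on $\R^2$, where $G$ has finite variance. Let $T$ be the mean of $G$ and $S(x,y)=(x-y_1)^2+x^3y_2$. Then (A1) holds, but for independent observations $\hat S_n$ is almost surely a cubic polynomial and has no minimizer.
\end{enumerate}
\end{exmp}

Theorem \ref{thm:equi} also transfers smoothness from expected scores to $S$ itself.

\begin{thm}\label{thm:normal}
In the setting of Theorem \ref{thm:M}, let the $Y_i$ be independent with distribution $F$. Suppose that $t$ has an open neighborhood $U\subseteq\interior(\A)$ such that
\begin{enumerate}[(a)]
\item each point of $U$ equals $T(G)$ for some $G\in\F$ such that $\bar S(\cdot,G)$ is $C^2$ on $U$;
\item $\bar S(\cdot,F)$ is $C^2$ on $U$, with non-singular Hessian $H$ at $t$;
\item $S(x,Y_1)-S(t,Y_1)$ has a finite second moment for each $x\in U$.
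\end{enumerate}
Then $S(\cdot,y)$ is differentiable at $t$ for $F$-almost all $y$, and $\nabla S(t,Y_1)$ has a finite covariance matrix $J$. Any estimators with $\hat S_n(\hat x_n)\le\inf_\A\hat S_n+o_\P(1/n)$ satisfy
\[
\sqrt n(\hat x_n-t)\xrightarrow{d}\mathcal N(0,H^{-1}JH^{-1}).
\]
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:equi} to a closed ball $K\subseteq U$ about $t$, with $\F_0$ the class of distributions in (a). By (c), $M(y)=1+c\osc_X(S(\cdot,y))$ lies in $L^2(F)$. By part (ii) of that theorem, $S(\cdot,y)$ is Lipschitz on $K$, with constant at most a fixed multiple of $M(y)$.

Let $\beta$ bound the operator norms of the Hessians of the $f_i$ on $K$. For $z\in K$, take $f$ from part (i) with $\lambda=M(y)$, and write
\[
S(\cdot,y)+\tfrac12\beta M(y)|\cdot|^2=\big(S(\cdot,y)+M(y)f\big)+M(y)\big(\tfrac12\beta|\cdot|^2-f\big).
\]
The first summand is minimal at $z$ and the second is smooth and convex on $K$. So the left-hand side has a supporting affine function at each point of $K$, and is convex there. Thus the one-sided directional derivatives $S'(t,y;e)$ exist and satisfy $S'(t,y;e)+S'(t,y;-e)\ge0$. By dominated convergence and (b), this sum has expectation zero. Hence all partial derivatives at $t$ exist for almost all $y$. For a convex function, this implies differentiability \citep[Theorem 25.2]{Rockafellar1970}.

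Theorem 5.23 of \citet{Vaart1998} gives the stated limit law for consistent $o_\P(1/n)$-minimizers under three conditions: almost sure differentiability at $t$, a square-integrable Lipschitz constant near $t$, and a second-order Taylor expansion of the expected score at $t$ with non-singular Hessian. We have verified these, and consistency holds by Theorem \ref{thm:M}.
\end{proof}

\section{Order-sensitivity}\label{sec:order}

\emph{In this section, $\interior(\A)$ is non-empty and connected.} We assume neither (A1) nor closedness under contamination.

\subsection{Two notions of impartiality between errors}

\begin{defn}[Metrical order-sensitivity and symmetry]\label{def:os}
Let $(\|\cdot\|_F)_{F\in\F}$ be any family of norms on $\R^k$. We call $S$ \emph{metrically $\F$-order-sensitive} relative to this family if, for all $F\in\F$ and $x,z\in\A$,
\[
\|x-T(F)\|_F\le\|z-T(F)\|_F\quad\Longrightarrow\quad\bar S(x,F)\le\bar S(z,F).
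\]
It is \emph{strictly} so if the implication also holds with two strict inequalities. We call $S$ \emph{$\F$-symmetric} if $\bar S(T(F)+u,F)=\bar S(T(F)-u,F)$ whenever $F\in\F$ and $T(F)\pm u\in\A$.
\end{defn}

Definition 3.4 of \citet{FZ} is the case where all norms equal one $\ell^p$-norm.

\begin{lem}\label{lem:implies}
If $S$ is metrically $\F$-order-sensitive relative to some family of norms, then $S$ is $\F$-symmetric and (A2) holds.
\end{lem}

\begin{proof}
Symmetry is immediate. Let $f=\bar S(\cdot,F)$ have center $t\in\interior(\A)$, and let $\eps>0$. Choose $x_0\in\A\setminus\{t\}$ with $\|x_0-t\|_F\le\inf_{|u|\ge\eps}\|u\|_F$. Then $f\ge f(x_0)>f(t)$ outside $B(t,\eps)$.

For continuity at $t$, take $g\in\Cone$ with center $s\ne t$ such that $2t-s\in\A$, and put $z=T(f+\eps g)$. If $z=t$, then $g$ would be symmetric about $t$ and would have the second minimizer $2t-s$. So $z\ne t$. All $x\in\A$ with $\|x-t\|_F\le\|z-t\|_F$ satisfy
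\[
0\le f(x)-f(t)\le f(z)-f(t)\le\eps\big(g(t)-g(z)\big)\le\eps\big(g(t)-g(s)\big).
\]
These $x$ form a neighborhood of $t$, and $\eps$ was arbitrary.
\end{proof}

Definition \ref{def:os} involves only expected scores. Accordingly, we call $S$ and $S^*$ \emph{$\F$-equivalent} if $\bar S^*(x,F)=\lambda\bar S(x,F)+\bar a(F)$ for all $x$ and $F$, with some $\lambda>0$ and some $\F$-integrable $a$. If $\F$ is closed under contamination, this is the usual equivalence $S^*(x,y)=\lambda S(x,y)+a(y)$.

We shall use the following observation. Suppose that all expected scores lie in the span of linearly independent functions $1,\phi_1,\dots,\phi_N$. The coefficients of an element of this span are fixed linear combinations of its values at $N+1$ suitable points $x_0,\dots,x_N$. Forming the same combinations of $S(x_0,y),\dots,S(x_N,y)$, we obtain $\F$-integrable functions $p_j$ such that $S$ is $\F$-equivalent to
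\begin{equation}\label{eq:finite}
(x,y)\mapsto\sum_{j=1}^Np_j(y)\phi_j(x).
\end{equation}

\subsection{Symmetry}

An \emph{exponential polynomial} is a finite sum of terms $P(x)e^{\xi^\top x}$, with complex polynomials $P$ and $\xi\in\mathbb C^k$. Let $\W$ be the linear span of the restrictions to $\interior(\A)$ of the functions in $\Cone$. It contains the constants. For $t\in\interior(\A)$, let $B_t=B(t,d(t))$ be the largest open ball about $t$ in $\A$, where $d(t)=\infty$ is allowed. We write $\partial_u$ for the derivative along $u\in\R^k$. Since minimizers are unique,
\begin{equation}\label{eq:nonflat}
f\in\Cone,\quad T(f)\in\interior(\A),\quad\partial_uf=0\text{ near }T(f)\qquad\Longrightarrow\qquad u=0.
\end{equation}

Suppose that $S$ is $\F$-symmetric. Let $f,g\in\Cone$, $\eps\ge0$, $T(f)=t$ and $T(f+\eps g)=t+v$. Reflect first $f+\eps g$ about $t+v$, and then $f$ about $t$. This gives
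\begin{equation}\label{eq:key}
f(w)-f(w-2v)=\eps\big(g(2t+2v-w)-g(w)\big)
\end{equation}
whenever all arguments lie in $\A$. So increments of $f$ are expressed by values of $g$. Once we know that every small $v$ occurs, this gains one derivative at a time.

\begin{lem}\label{lem:smooth}
Let $S$ be $\F$-symmetric and assume (A2).
\begin{enumerate}[(i)]
\item For each $z\in\interior(\A)$, every $g\in\Cone$ is a linear combination of functions $f\in\Cone$ with $T(f)\in\interior(\A)$ and $z\in B_{T(f)}$.
\item Every $g\in\W$ is infinitely differentiable.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: Part (i) and local boundedness.} Let $0<2\delta<d(z)$ and apply Lemma \ref{lem:select} with $L=\cB(z,\delta)$. Since $g$ is bounded below, Lemma \ref{lem:brouwer}(i) applies to $\eps g$ for small $\eps>0$. So some $h=f^x+\eps g$ has center $z$. As $|z-T(f_i)|\le\delta<d(T(f_i))$, the identity $g=(h-f^x)/\eps$ proves (i). Moreover, $h$ is bounded near $z$ by (A2), while $f^x$ and $g$ are bounded below. Hence $g$ is bounded near $z$.

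\emph{Step 2: Every small displacement occurs.} Let $f\in\Cone$ have center $t\in\interior(\A)$, and fix $\delta_0\in(0,d(t))$. By (A2), all small $\delta>0$ satisfy
\[
4\delta<\delta_0\qquad\text{and}\qquad\sup_{\cB(t,\delta)}f<\inf_{\A\setminus B(t,\delta_0)}f.
\]
For such a $\delta$, apply Lemma \ref{lem:select} anew, with $L$ the sphere $\Sigma=\{x\colon|x-t|=\delta\}$. For $x\in\Sigma$ and $(\lambda,\eps)\in[0,\infty)^2\setminus\{0\}$, put
\[
\Psi_{\lambda,\eps}(x)=T(\lambda f+\eps f^x)-t.
\]
Both $f$ and $f^x$ are larger outside $B(t,\delta_0)$ than at $x$. So these centers are interior points, and $\Psi$ is jointly continuous by Lemma \ref{lem:cont}. Furthermore, $\Psi$ never vanishes. Otherwise some $f^x$ would be symmetric about $t$, or $\eps=0$; we exclude the latter case from this claim, since $\Psi_{\lambda,0}=0$. But $f^x$ is not symmetric about $t$, because its unique minimizer lies in $B(x,\delta)\subseteq B(t,2\delta)\setminus\{t\}$. Thus $\Psi_{\lambda,\eps}(x)\neq0$ exactly when $\eps>0$.

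Fix $\eps>0$ and let $\rho(\eps)=\min_\Sigma|\Psi_{1,\eps}|>0$. We claim that
\begin{equation}\label{eq:cover}
B(0,\rho(\eps))\subseteq\{\Psi_{1,\eps'}(x)\colon0\le\eps'\le\eps,\ x\in\Sigma\}.
\end{equation}
Suppose that some $v$ with $|v|<\rho(\eps)$ is not attained. Then the maps
\[
x\mapsto x-t,\qquad\Psi_{0,\eps},\qquad\Psi_{1,\eps},\qquad\Psi_{1,\eps}-v,\qquad\Psi_{1,0}-v\equiv-v
\]
from $\Sigma$ to $\R^k\setminus\{0\}$ are successively homotopic. The first homotopy is linear and uses $|T(f^x)-x|<\delta$. The second varies $\lambda$, the third is linear, and the fourth varies $\eps'$. But $x\mapsto x-t$ is not homotopic to a constant in $\R^k\setminus\{0\}$. This proves \eqref{eq:cover}.

\emph{Step 3: Continuity.} Let $w\in B_t$. By Step 1, the $|f_i|$ are bounded by some $M$ near $w$ and near $2t-w$. By \eqref{eq:key} and \eqref{eq:cover}, for each $\eps>0$ we have $|f(w)-f(w-2v)|\le2M\eps$ for all small $v$. So $f$ is continuous on $B_t$.

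\emph{Step 4: Smoothness.} Suppose that, for some $j\ge0$, every $f\in\Cone$ with interior center is $C^j$ on $B_{T(f)}$. Take $f$, $t$ and $\delta$ as in Step 2. The $f_i$ have their centers on $\Sigma$, so they are $C^j$ on $B'=B(t,d(t)-2\delta)$. Fix a unit vector $e$. By \eqref{eq:cover} there are $s_n\downarrow0$, $\eps_n\ge0$ and $x_n\in\Sigma$ with $\Psi_{1,\eps_n}(x_n)=s_ne$, and we may assume $x_n\to x$. On any compact subset of $B'$ and for large $n$, equation \eqref{eq:key} reads
\[
\frac{f(w)-f(w-2s_ne)}{s_n}=\frac{\eps_n}{s_n}\big(f^{x_n}(2t+2s_ne-w)-f^{x_n}(w)\big).
\]
The left-hand side converges to $2\partial_ef$ in the sense of distributions on $B'$. The bracket converges locally uniformly to $G(w)=f^x(2t-w)-f^x(w)$. The function $G$ is $C^j$, and it is positive at $T(f^x)\in B'$. Integrating against a test function not orthogonal to $G$ shows that $\eps_n/s_n$ has a finite limit. Hence $\partial_ef$ is a multiple of $G$. As $e$ was arbitrary, the continuous function $f$ is $C^{j+1}$ on $B'$. Letting $\delta\downarrow0$, it is $C^{j+1}$ on $B_t$. By induction, each such $f$ is $C^\infty$ on $B_{T(f)}$, and (i) gives (ii).
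\end{proof}

\begin{lem}\label{lem:ode}
Let $S$ be $\F$-symmetric and assume (A2).
\begin{enumerate}[(i)]
\item If $f\in\Cone$ has center $t\in\interior(\A)$ and $g\in\W$, then there is $\zeta\in\R^k$ with
\begin{equation}\label{eq:odd}
g(w)-g(2t-w)=2\partial_\zeta f(w),\qquad w\in B_t.
\end{equation}
\item There are an open ball $\Omega\subseteq\interior(\A)$ and a smooth map $\Gamma\colon\Omega\times\R^k\to\R^k$ such that
\begin{equation}\label{eq:third}
\partial_u^3g(x)=\nabla g(x)^\top\Gamma(x,u),\qquad g\in\W,\ x\in\Omega,\ u\in\R^k.
\end{equation}
If $f\in\Cone$ has center $t\in\Omega$, then $H=\nabla^2f(t)$ is positive definite and $\Gamma(t,u)=H^{-1}\nabla\partial_u^3f(t)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By linearity we may assume $g\in\Cone$. By Lemma \ref{lem:cont}, $v_\eps=T(f+\eps g)-t\to0$ as $\eps\downarrow0$. Suppose that $|v_\eps|/\eps\to\infty$ along some sequence. Dividing \eqref{eq:key} by $|v_\eps|$ and passing to a subsequence gives $\partial_ef=0$ on $B_t$ for a unit vector $e$, contrary to \eqref{eq:nonflat}. So $v_\eps/\eps$ converges along some sequence, say to $-\zeta$. Dividing \eqref{eq:key} by $\eps$ now gives \eqref{eq:odd}.

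(ii) Let $l$ be the largest dimension of $\{\nabla g(x)\colon g\in\W\}$ for $x\in\interior(\A)$. Let it be attained at $z$, with basis $\nabla g_1(z),\dots,\nabla g_l(z)$. On a ball $\Omega$ about $z$, the gradients of $g_1,\dots,g_l$ remain independent, and hence span all other gradients. If $l<k$, there is a non-constant smooth curve through $z$ along which $g_1,\dots,g_l$ are constant. Then all $g\in\W$ are constant along it, which is impossible for a function with center $z$. So $l=k$.

Let $f$ have center $t\in\Omega$. Differentiating \eqref{eq:odd} once and three times at $w=t$ gives
\[
\nabla g(t)=H\zeta,\qquad\partial_u^3g(t)=\zeta^\top\nabla\partial_u^3f(t).
\]
Since $l=k$, the positive semi-definite matrix $H$ is invertible. This yields \eqref{eq:third} at $x=t$ with the stated $\Gamma$. The equations \eqref{eq:third} for $g_1,\dots,g_k$ determine $\Gamma$. Therefore $\Gamma$ is smooth and does not depend on the choice of $f$.
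\end{proof}

\begin{thm}\label{thm:structure}
Let $S$ be $\F$-symmetric and assume (A2). Then $\W$ consists of exponential polynomials, and on $\interior(\A)$ the score $S$ is $\F$-equivalent to one of the form \eqref{eq:finite}, with real exponential polynomials $\phi_j$ and
\[
N\le\frac{k(k+3)}2.
\]
In particular, if $\A$ is open, then $T(F)$ is a function of $\bar p_1(F),\dots,\bar p_N(F)$.
\end{thm}

\begin{proof}
\emph{Dimension.} Fix $z\in\Omega$, and suppose that $g\in\W$ vanishes at $z$ together with its first and second derivatives. By polarization, \eqref{eq:third} expresses all third derivatives of $g$ linearly in $\nabla g$. So along each segment in $\Omega$ starting at $z$, the triple $(g,\nabla g,\nabla^2g)$ solves a homogeneous linear differential equation. Thus $g=0$ on $\Omega$.

Let $O\neq\emptyset$ be the interior of the zero set of $g$. For $t\in O$, the vector $\zeta$ in \eqref{eq:odd} is zero by \eqref{eq:nonflat}, so $g(2t-w)=g(w)$ for $w\in B_t$. For fixed $w$, this identity persists when $t$ is varied slightly. Hence $\nabla g(2t-w)=0$ for all $w\in B_t$, and $B_t\subseteq O$. It follows that $O$ is closed in the connected set $\interior(\A)$, so $g=0$. Therefore
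\[
\dim\W\le1+k+\frac{k(k+1)}2=1+\frac{k(k+3)}2.
\]

\emph{Form.} Let $f\in\Cone$ have center $t\in\interior(\A)$, and let $B=B(t,\rho)$ with $\rho<d(t)$. Let $\mathcal E$ be the finite-dimensional space of functions on $B$ spanned by the elements of $\W$ and their first derivatives. For small $v$ we have $B\subseteq B_{t+v}$. Choose $h\in\Cone$ with center $t+v$, and apply \eqref{eq:odd} with $(h,f)$ in place of $(f,g)$. Together with the symmetry of $f$, this gives
\[
f(w-2v)=f(2t+2v-w)=f(w)-2\partial_\zeta h(w),\qquad w\in B.
\]
So all small translates of $f$ lie in $\mathcal E$. Since $\mathcal E$ is closed under pointwise limits, repeated differentiation in $v$ shows that all derivatives of $f$ lie in $\mathcal E$. For each coordinate $i$, there is thus a non-zero polynomial $P_i$ with $P_i(\partial/\partial x_i)f=0$ on $B$. Solving these ordinary differential equations one variable after another, we see that $f$ is an exponential polynomial on every coordinate cube in $B$.

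By Lemma \ref{lem:smooth}(i), every $g\in\W$ is therefore an exponential polynomial near each point of $\interior(\A)$. By the identity theorem it is a single exponential polynomial on $\interior(\A)$. The observation preceding \eqref{eq:finite} completes the proof.
\end{proof}

\begin{exmp}\label{ex:sym}
\begin{enumerate}[(i)]
\item The bound on $N$ is attained for every $k$. Let $\F$ consist of the laws of $(Z,Y)\in\R^k\times\R$ with finite second moments and non-singular $\E ZZ^\top$, and let $S(x,(z,y))=(y-z^\top x)^2$. This score is symmetric, and $\W$ is the space of all polynomials of degree at most two.
\item Exponential terms occur in every dimension. Let $\F$ consist of the positive probability vectors $\pi$ on $\{0,\dots,k\}$. Consider the pairwise exponential loss of multi-class boosting, $S(x,y)=\sum_{i=0}^ke^{x_i-x_y}$, where $x\in\R^k$ and $x_0=0$. With $t_i=\frac12\log(\pi_i/\pi_0)$ and $u_0=0$,
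\[
\bar S(t+u,\pi)=\sum_{i,j=0}^k\sqrt{\pi_i\pi_j}\cosh(u_i-u_j).
\]
So $S$ is strictly consistent for $\pi\mapsto t$ and symmetric.
\end{enumerate}
\end{exmp}

\subsection{Metrical order-sensitivity}

\emph{From now on, $\A$ is open and connected.}\footnote{Openness serves to state equivalences. Without it, the next two proofs still give the form of the expected scores on $\interior(\A)$, because this part of the argument concerns only $\W$.} By Lemma \ref{lem:implies}, the results of the previous subsection apply to every metrically order-sensitive score. We begin with $k=1$, where the choice of norms is immaterial.

\begin{thm}\label{thm:one}
For $k=1$, the following are equivalent.
\begin{enumerate}[(i)]
\item $S$ is metrically $\F$-order-sensitive.
\item $S$ is $\F$-symmetric and (A2) holds.
\item There are $\F$-integrable functions $p,q$ and a constant $c>0$ such that $S$ is $\F$-equivalent to one of the following scores, with the stated conditions holding for all $F\in\F$:
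\begin{enumerate}[(a)]
\item $q(y)x^2-2p(y)x$, where $\bar q>0$ and $T=\bar p/\bar q$;
\item $q(y)e^{cx}+p(y)e^{-cx}$, where $\bar p,\bar q>0$ and $T=\frac1{2c}\log(\bar p/\bar q)$;
\item $-q(y)\cos(cx)-p(y)\sin(cx)$, where $(\bar q,\bar p)$ is a positive multiple of $(\cos cT,\sin cT)$, and the interval $\A$ has length at most $\pi/c$.
\end{enumerate}
\end{enumerate}
In this case, $S$ is strictly metrically $\F$-order-sensitive.
\end{thm}

\begin{proof}
By Lemma \ref{lem:implies}, (i) implies (ii). Assume (ii). By \eqref{eq:third}, $g'''=\kappa g'$ on $\Omega$ for all $g\in\W$, where $\kappa=\Gamma(\cdot,1)$. Let $f\in\Cone$ have center $t\in\Omega$. Its derivatives of odd order vanish at $t$, so
\[
0=f^{(5)}(t)=(\kappa f')''(t)=2\kappa'(t)f''(t).
\]
As $f''(t)>0$, the function $\kappa$ is constant. By Theorem \ref{thm:structure}, all $g\in\W$ are analytic, so $g'''=\kappa g'$ holds on $\A$. The cases $\kappa=0$, $\kappa=c^2$ and $\kappa=-c^2$ give the three forms in (iii). Each expected score has a strict minimum at the interior point $t=T(F)$. Up to an additive constant, it therefore equals
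\begin{equation}\label{eq:profiles}
R\,(x-t)^2,\qquad R\cosh(c(x-t)),\qquad\text{or}\qquad-R\cos(c(x-t)),
\end{equation}
with $R=R(F)>0$. This is equivalent to the conditions on $\bar p$ and $\bar q$. In the third case, $\A$ cannot contain two points at distance $\pi/c$, since a suitable mixture of corresponding distributions would have a constant expected score. This proves (iii).

Conversely, the functions in \eqref{eq:profiles} are strictly increasing in $|x-t|$ on $\A$. In the third case this uses $|x-t|<\pi/c$.
\end{proof}

Family (a) is the one found by \citet[Lemma 3.11]{FZ}. Family (b) contains the entropic risk measure $\frac1{2c}\log\E e^{2cY}$, and family (c) contains the circular mean on a half-circle. In higher dimensions only the first family survives, but $q$ may become a matrix.

\begin{thm}\label{thm:multi}
Let $k\ge2$. Then $S$ is metrically $\F$-order-sensitive relative to some family of norms if and only if it is $\F$-equivalent to
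\begin{equation}\label{eq:ls}
(x,y)\mapsto x^\top Q(y)x-2p(y)^\top x,
\end{equation}
where $p\colon\O\to\R^k$ and $Q\colon\O\to\R^{k\times k}$ are $\F$-integrable, $Q(y)$ is symmetric, and $\bar Q(F)$ is positive definite for all $F\in\F$. In this case the order-sensitivity is strict,
\[
T(F)=\bar Q(F)^{-1}\bar p(F),
\]
and $\|u\|_F^2$ is a positive multiple of $u^\top\bar Q(F)u$.
\end{thm}

\begin{proof}
Up to a constant, the expectation of \eqref{eq:ls} is $(x-t)^\top\bar Q(F)(x-t)$ with $t=\bar Q(F)^{-1}\bar p(F)$. As $\A$ is open, $t=T(F)$. This proves sufficiency and strictness.

For necessity, let $f=\bar S(\cdot,F)$ have center $t$. It is smooth by Lemmas \ref{lem:implies} and \ref{lem:smooth}; put $H=\nabla^2f(t)$. If $\|u\|_F=\|u'\|_F$, then $f(t+su)=f(t+su')$ for small $|s|$. Comparing derivatives at $s=0$, we find constants $\alpha,\beta$ with
\begin{equation}\label{eq:radial}
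u^\top Hu=\alpha\|u\|_F^2,\qquad\partial_u^4f(t)=\beta\|u\|_F^4,\qquad u\in\R^k.
\end{equation}
Now let $t\in\Omega$. Then $\alpha>0$, so $\partial_u^4f(t)=\gamma(u^\top Hu)^2$ with $\gamma=\beta/\alpha^2$. Taking the gradient in $u$ gives $\nabla\partial_u^3f(t)=\gamma(u^\top Hu)Hu$. By Lemma \ref{lem:ode}(ii), $\Gamma(t,u)=\kappa(t,u)u$, where the quadratic form $\kappa(t,u)=\gamma u^\top Hu$ is zero or definite. For fixed $u\ne0$, the function $\kappa(\cdot,u)$ is smooth because $\Gamma$ is. Equation \eqref{eq:third} becomes
\begin{equation}\label{eq:kappa}
\partial_u^3g=\kappa(\cdot,u)\,\partial_ug\quad\text{on }\Omega,\qquad g\in\W.
\end{equation}

Take $g=f$, apply $\partial_u\partial_v$, and evaluate at $t$. All derivatives of $f$ of odd order vanish there. With derivatives acting on the first argument of $\kappa$, we get
\[
0=\partial_u\kappa(t,u)\;u^\top Hv+\partial_v\kappa(t,u)\;u^\top Hu.
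\]
The choice $v=u$ gives $\partial_u\kappa(t,u)=0$, and then $\partial_v\kappa(t,u)=0$ for all $v$. Every $t\in\Omega$ is a center, so $\kappa(t,u)=\kappa(u)$ does not depend on $t$.

Suppose that $\kappa$ is definite. Since $k\ge2$, there are $u,v$ and $\sigma\in\{-1,1\}$ with $\kappa(au+bv)=\sigma(a^2+b^2)$ for all $a,b\in\R$. Insert $au+bv$ in \eqref{eq:kappa} and compare the coefficients of $a^3$, $a^2b$ and $ab^2$:
\[
\partial_u^3g=\sigma\partial_ug,\qquad3\partial_u^2\partial_vg=\sigma\partial_vg,\qquad3\partial_u\partial_v^2g=\sigma\partial_ug.
\]
Applying $\partial_v$ to the first identity and $\partial_u$ to the second shows that $\partial_u\partial_vg=0$. The third then gives $\partial_ug=0$ on $\Omega$ for all $g\in\W$, contrary to \eqref{eq:nonflat}.

So $\kappa=0$, and each $g\in\W$ is a polynomial of degree at most two on $\Omega$. By Theorem \ref{thm:structure} it is analytic, so the same holds on $\A$. This gives \eqref{eq:ls}. A quadratic polynomial with a unique minimizer on an open set has a positive definite Hessian. The statement about the norms now follows from \eqref{eq:radial}.
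\end{proof}

Thus the vector-valued functionals with a metrically order-sensitive score are exactly the solutions of normal equations, such as the regression coefficients in Example \ref{ex:sym}(i). We turn to the consequences for the functionals studied by \citet{FZ}. They rely on the following elementary variant of Osband's principle, in which \emph{affine} means compatible with mixtures.

\begin{lem}\label{lem:sign}
Let $\ell\colon\F\to\R$ and $P\colon\F\to\R^N$ be affine. Suppose that $\ell$ takes positive and negative values, and that $P(F)$ determines $\operatorname{sgn}\ell(F)\in\{-1,0,1\}$. Then $\ell$ is an affine function of $P$. If $N=1$ and $\operatorname{sgn}P=\operatorname{sgn}\ell$, then $\ell$ is a positive multiple of $P$.
\end{lem}

\begin{proof}
Suppose that $P(F)=P(F')$ and $\ell(F)\ne\ell(F')$. Both values have the same sign, so they are non-zero. Choose $G$ at which $\ell$ has the opposite sign, and $\lambda\in(0,1)$ with $\ell((1-\lambda)G+\lambda F)=0$. Replacing $F$ by $F'$ in this mixture preserves $P$ but makes $\ell$ non-zero, a contradiction. So $\ell$ factors through $P$, and the factor is affine on the convex set $P(\F)$. For the last claim, evaluate at a zero of $\ell$.
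\end{proof}

\subsubsection{Ratios of expectations}

The next result concerns a single norm. It obtains the conclusions of \citet[Propositions 3.9 and 3.12]{FZ}, at the level of expected scores, without their regularity assumptions. Moreover, the form of $T$ is now part of the conclusion.

\begin{cor}\label{cor:fixed}
Let $S$ be metrically $\F$-order-sensitive relative to a norm $\|\cdot\|$ that does not depend on $F$.
\begin{enumerate}[(i)]
\item If $k\ge2$, then $\|u\|^2=u^\top Q_0u$ for a positive definite matrix $Q_0$. Furthermore, $T=\bar p/\bar q$ for $\F$-integrable $p\colon\O\to\R^k$ and $q\colon\O\to\R$ with $\bar q>0$, and $S$ is $\F$-equivalent to $q(y)x^\top Q_0x-2p(y)^\top Q_0x$. In particular, no $\ell^p$-norm other than the Euclidean one can occur.
\item For any $k\ge1$, every strictly $\F$-consistent score $S^*$ for $T$ that is metrically $\F$-order-sensitive relative to $\|\cdot\|$ is $\F$-equivalent to $S$.
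\end{enumerate}
\end{cor}

\begin{proof}
(i) By Theorem \ref{thm:multi}, the norm has the stated form and each $\bar Q(F)$ is a positive multiple of $Q_0$. Put $q=\operatorname{tr}Q/\operatorname{tr}Q_0$ and replace $p$ by $Q_0^{-1}p$.

(ii) For $k=1$ we follow \citet[Proposition 3.9]{FZ}. By \eqref{eq:profiles}, the derivatives in $x$ of $\bar S(x,F)$ and $\bar S^*(x,F)$ both have the sign of $x-T(F)$. They are affine in $F$, so by Lemma \ref{lem:sign} they differ by a factor $h(x)>0$. For $x\ne z$, symmetry under a distribution with $T(F)=(x+z)/2$ gives $h(x)=h(z)$, which proves the claim.

For $k\ge2$, let $p^*,q^*$ belong to $S^*$ as in (i). Let $s$ lie in the open set $T_1(\F)$. Apply Lemma \ref{lem:sign} to the affine functions $\bar q\,(s-T_1)$ and $\bar q^*(s-T_1)$. It shows that $\bar q^*/\bar q$ is constant on $\{F\colon T_1(F)\ne s\}$. Any two distributions lie in one such set. So $(\bar p^*,\bar q^*)$ is a constant positive multiple of $(\bar p,\bar q)$.
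\end{proof}

\subsubsection{Quantiles and expectiles}

\citet[Propositions 3.13 and 3.17]{FZ} exclude smooth, metrically order-sensitive scores for a single quantile or expectile. We show that nothing is gained by giving up smoothness, by changing the parametrization, or by adding further components.

\begin{prop}\label{prop:quantiles}
Let $\O=\R$, and let $\F$ contain all translates of some distribution $F_0$. Let $R$ be either
\begin{enumerate}[(a)]
\item the $\alpha$-quantile, assumed to be unique with $F(R(F))=\alpha$ for all $F\in\F$; or
\item the $\tau$-expectile with $\tau\ne1/2$, where all $F\in\F$ have a finite mean.
\end{enumerate}
If $R$ is a function of $T$, then $S$ cannot both be $\F$-symmetric and satisfy (A2). In particular, $S$ is not metrically $\F$-order-sensitive relative to any family of norms.
\end{prop}

\begin{proof}
Let $V(x,y)=\one\{y\le x\}-\alpha$ in case (a), and $V(x,y)=|\one\{y\le x\}-\tau|(x-y)$ in case (b). Then $\bar V(x,F)$ has the sign of $x-R(F)$, and $R(\F)=\R$. Suppose that Theorem \ref{thm:structure} applies. For each $x\in\R$, this sign is then determined by $\bar p_1(F),\dots,\bar p_N(F)$. By Lemma \ref{lem:sign},
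\[
\bar V(x,F)=b_0(x)+\sum_{j=1}^Nb_j(x)\bar p_j(F)
\]
with suitable functions $b_j$. So the functions $\bar V(\cdot,F)$ span a finite-dimensional space. In case (a) they equal $F-\alpha$, and in case (b) their right derivatives equal $\tau+(1-2\tau)F$. In both cases, the distributions in $\F$ span a finite-dimensional space.

However, distinct translates of $F_0$ are linearly independent. Indeed, let $\sum_jc_jF_0(\cdot-\mu_j)=0$. The characteristic function of $F_0$ does not vanish near zero, so $\sum_jc_je^{is\mu_j}=0$ for small $|s|$. This forces all $c_j$ to be zero.
\end{proof}

This covers vectors of quantiles and the pair (Value at Risk, Expected Shortfall), in any parametrization with an open, connected image.

\subsubsection{The pair (mean, variance)}

This pair separates the two notions in Definition \ref{def:os}.

\begin{prop}
If $T=(\text{mean},\text{variance})$, then $S$ is not metrically $\F$-order-sensitive relative to any family of norms.
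\end{prop}

\begin{proof}
Suppose otherwise. Take $F,G\in\F$ with different means, and let $F_\lambda=(1-\lambda)F+\lambda G$. By Theorem \ref{thm:multi}, $T(F_\lambda)=\bar Q(F_\lambda)^{-1}\bar p(F_\lambda)$. Diagonalize the forms $\bar Q(F)$ and $\bar Q(G)$ simultaneously. This shows that on $[0,1]$, each component of $T(F_\lambda)$ is a sum of rational functions $(a+b\lambda)/(1+c\lambda)$. Such a sum grows at most linearly at infinity. But the variance of $F_\lambda$ is a polynomial in $\lambda$ of degree exactly two.
\end{proof}

\begin{exmp}
Let $\F$ be the class of non-degenerate distributions on $(0,1)$. The image of (mean, variance) is $\A=\{x\in\R^2\colon0<x_2<x_1(1-x_1)\}$. Put $P(x)=x_2+x_1^2/2$ and
\[
S(x,y)=(x_1-y)^2-P(x)\big(2y^2-2x_1y-x_2+x_1^2/2\big).
\]
With $t=T(F)$, the last bracket has expectation $P(2t-x)$. Since $P(t\pm u)=P(t)+u_1^2/2\pm(u_2+t_1u_1)$, we get
\[
\bar S(t+u,F)-\bar S(t,F)=(u_2+t_1u_1)^2+u_1^2\big(1-P(t)-u_1^2/4\big).
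\]
This is even in $u$. It is positive for $u\ne0$ with $t+u\in\A$, because $P(t)<1/2$ and $|u_1|<1$. So (mean, variance) has a strictly consistent, symmetric scoring function on this class, although it has no metrically order-sensitive one.
\end{exmp}

\end{document}
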